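# Should the Domain Classifier Be Accurate?

Claude

*Autonomous unpublished manuscript*

### The Regret–Coverage Frontier for Fixed World Models

## Abstract

A fixed world model can be recalibrated for a new policy by weighting its residuals with the odds of a source-versus-target classifier. The resulting coverage error is at most a constant times the square root of the classifier's log-loss regret. We show that minimizing this regret is nevertheless a poor way to obtain coverage. Consider logistic shifts with bounded features and bounded coefficient norm, in arbitrary dimension and under an arbitrary source law. Among procedures that fit a clipped classifier from $N$ target covariates with expected regret at most $\Delta$, the smallest worst-case coverage error is
$$
\varepsilon(\Delta)\asymp\frac1{\sqrt{N\Delta}},
\qquad N^{-1/2}\lesssim\Delta\lesssim\frac1{\log N}.
$$
Better coverage therefore requires a worse classifier. Every procedure with rate-optimal regret undercovers by order $N^{-1/4}$ on some instance. The best log-linear weights have error of order exactly $N^{-1/3}$. A one-pass exchange rule attains the frontier throughout the displayed range and reaches $\sqrt{\log N/N}$. No estimator learns the target law faster than $N^{-1/4}$ in total variation, so no total-variation certificate can detect this gain. The conformal step is unchanged, and no smoothness of the dynamics or the world model is assumed.

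## 1 Introduction

The classifier that best tells two policies apart is not the one that best calibrates a model for the second.

A change of policy moves the law of a world model's queries from $P_X$ to $Q_X$ and preserves the law of the outcome given the query. Weighted conformal prediction corrects for the move when $w=\mathrm dQ_X/\mathrm dP_X$ is known (Tibshirani et al., 2019). An estimate $\widehat w$ calibrates the model for a surrogate law $\widehat Q\propto\widehat wP$, and the loss of coverage is bounded by the error in the ratio (Lei and Candès, 2021). Mittal and Gupta (2026) take $\widehat w$ to be the odds of a domain classifier $h$ with values in $[\gamma,1-\gamma]$. For balanced domains they prove
$$
\text{coverage loss}\le\operatorname{TV}(Q,\widehat Q)\le\mathbb E_P|w-\widehat w|\le\frac{\sqrt{2\Delta_{\log}(h)}}{\gamma},\tag{1}
$$
where $\Delta_{\log}(h)$ is the population log-loss regret.

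Inequality (1) suggests training $h$ for the least regret. We ask whether that choice is right. We work in the model of their experiment, a correctly specified logistic shift, but allow any number of features. This is the relevant regime when the features come from a large frozen encoder and deployment queries are scarce.

We show that the two objectives conflict, and we determine the rate of exchange. Total variation measures the surrogate on the worst event chosen after fitting. A fixed world model chooses its events before fitting. On such an event, most of the noise in a high-dimensional classifier averages out, while its bias remains. Regret penalizes both, and a low-regret classifier must accept bias in order to suppress noise.

The harder direction is to remove that bias. Weakening the regularization of logistic regression works only down to $N^{-1/3}$, because noise in the logits becomes a new bias when it is exponentiated. We instead use a stochastic gradient step with an additional matching term. The step preserves a Gaussian law centered at the true coefficient, exactly and for every source law. Its step size selects a point on the frontier.

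## 2 Coverage tests the surrogate one function at a time

Fix $\alpha\in(0,1)$, $B>0$, and a clipping level $\gamma$ such that $\Gamma=(1-\gamma)/\gamma$ satisfies $\log\Gamma\ge4B+1$. The positive constants $c,C,N_0$ depend only on $(\alpha,B,\gamma)$. Spaces are standard Borel, $|\cdot|$ is the Euclidean norm, and $\mu f=\int f\,\mathrm d\mu$.

An *instance* consists of a dimension $d$, a feature map $g:\mathcal X\to\mathbb R^d$ with $|g|\le1$, a source covariate law $P$, and a coefficient $|\theta|\le B$. The target covariate law $Q$ has density
$$
w(x)=\frac{e^{\langle\theta,g(x)\rangle}}{Pe^{\langle\theta,g\rangle}}\in[e^{-2B},e^{2B}].
$$
Outcomes follow an arbitrary mechanism $K(\mathrm dy\mid x)$ shared by source and target. We use the same letter for a covariate law and its joint law with $K$. The world model supplies a score $R=r(X,Y)$, assumed to have a continuous distribution.

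A *learner* receives $g$, the source covariate law, and independent target covariates $X'_1,\dots,X'_N\sim Q$. It may randomize, and it sees no outcomes or scores. Appendix A replaces the source law by a sample. The learner returns a classifier $h$, with weight $\widehat w=h/(1-h)$ and surrogate $\widehat Q=\widehat wP/P\widehat w$. It is *clipped* if $h\in[\gamma,1-\gamma]$. With $M=(P+Q)/2$ and $\eta=w/(1+w)$,
$$
\Delta_{\log}(h)=\mathbb E_M\operatorname{KL}\bigl(\operatorname{Bern}(\eta)\,\|\,\operatorname{Bern}(h)\bigr).
$$
A learner *has regret at most $\Delta$* if $\mathbb E\Delta_{\log}(h)\le\Delta$ on every instance.

Calibration uses $n$ independent source pairs with scores $R_i$. The radius $q(x)$ is the $(1-\alpha)$ quantile of the probability measure proportional to
$$
\sum_{i=1}^n\widehat w(X_i)\,\delta_{R_i}+\widehat w(x)\,\delta_{+\infty}.
$$
Let $\operatorname{cov}_n=Q\{R\le q(X)\}$ be the coverage given the classifier and the calibration sample. Marginal coverage is $\mathbb E\operatorname{cov}_n$. Let $F$ and $\widehat F$ be the distribution functions of $R$ under $Q$ and $\widehat Q$. Choose $q_*$ with $\widehat F(q_*)=1-\alpha$ and put $\operatorname{cov}_\infty=F(q_*)$. For positive weights, this value does not depend on the choice of $q_*$.

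**Lemma 1 (From fixed functions to coverage).**

1. For a clipped learner, $\mathbb E|\operatorname{cov}_n-\operatorname{cov}_\infty|\le C/\sqrt n$. If each realization of $\log\widehat w$ is merely bounded, this expectation tends to zero.
2. Let $\widetilde Q$ be a random covariate law with $\mathbb E(\widetilde Qf-Qf)^2\le\sigma^2$ for every fixed $f:\mathcal X\to[0,1]$. For every mechanism and score,
$$
\mathbb E|\operatorname{cov}_\infty-(1-\alpha)|\le6\sigma+2\,\mathbb E\operatorname{TV}(\widehat Q,\widetilde Q).
$$
3. If some $f:\mathcal X\to[0,1]$ has $\mathbb E\widehat Qf-Qf\ge\beta\ge0$, then some mechanism and score have
$$
\mathbb E\operatorname{cov}_\infty\le1-\alpha-\alpha(1-\alpha)\beta.
$$

*Proof.* For part 1, condition on $\widehat w$. Let $\kappa$ be the supremum, over $x$ and $t$, of the absolute difference between $\widehat F(t)$ and the distribution function defining $q(x)$. Write $\widehat w=\int_0^\Gamma\mathbf 1\{\widehat w>a\}\,\mathrm da$ and apply the Dvoretzky–Kiefer–Wolfowitz inequality for each $a$. Since $1/\Gamma\le\widehat w\le\Gamma$, this gives $\mathbb E\kappa\le C/\sqrt n$.

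Continuity gives $|\widehat F(q(x))-(1-\alpha)|\le\kappa$ for all $x$, including when $q(x)=\infty$. The events $\{R\le q(X)\}$ and $\{R\le q_*\}$ therefore differ only where $|\widehat F(R)-(1-\alpha)|\le\kappa$. That set has $\widehat Q$-mass at most $2\kappa$, and $\mathrm dQ/\mathrm d\widehat Q\le e^{2B}\Gamma^2$. This proves the first claim. The second follows by bounded convergence.

For part 2, let $f_t(x)=K(\{y:r(x,y)\le t\}\mid x)$. If $\operatorname{cov}_\infty>1-\alpha+u$, take a deterministic $t$ with $F(t)=1-\alpha+u$. Then $t<q_*$, so $Qf_t-\widehat Qf_t\ge u$. The lower deviation is symmetric. Chebyshev's inequality at these two thresholds gives
$$
\mathbb P\{|\operatorname{cov}_\infty-(1-\alpha)|>u\}\le\mathbb P\{\operatorname{TV}(\widehat Q,\widetilde Q)\ge u/2\}+\min\{1,8\sigma^2/u^2\}.
$$
We integrate over $u>0$.

For part 3, let $Y$ be uniform on $[0,1]$ with probability $(1-\alpha)f(X)$ and uniform on $[1,2]$ otherwise. The model predicts zero and $R=|Y|$. Put $a=(1-\alpha)Qf$ and $\widehat a=(1-\alpha)\widehat Qf$. We can take $q_*=2-\alpha/(1-\widehat a)\in[1,2]$. By Jensen's inequality,
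$$
1-\mathbb E\operatorname{cov}_\infty=\mathbb E\frac{\alpha(1-a)}{1-\widehat a}\ge\frac{\alpha(1-a)}{1-\mathbb E\widehat a}\ge\alpha+\alpha(\mathbb E\widehat a-a).\qquad\square
$$

## 3 Low regret forces a biased surrogate

One family of instances supplies all our lower bounds. It is a policy intervention at a single state, in which the collection policy either stays still or moves in a random direction.

Let $d\ge\max\{B\sqrt N,B^2\}$ be odd, and let $U$ be uniform on $\{-1,1\}^d$. Set
$$
P=\tfrac12\delta_0+\tfrac12U,\qquad g(x)=\frac x{\sqrt d},\qquad\theta=\frac{Bs}{\sqrt d},\quad s\in\{-1,1\}^d.\tag{2}
$$
Write $Q_s$ and $w_s$ for the target and its ratio. Let $f_s(x)=\operatorname{sign}\langle s,x\rangle$, with $f_s(0)=0$. We draw $s$ uniformly and define
$$
\bar f(x)=\mathbb E[f_s(x)\mid X'_1,\dots,X'_N].
$$
A learner's output is conditionally independent of $s$ given its data. Hence $\mathbb E\widehat Qf_s=\mathbb E\widehat Q\bar f$.

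**Lemma 2 (A weakly observed direction).** In family (2), $P\bar f=U\bar f=0$ and
$$
Q_sf_s\ge\frac B{8\sqrt d},\qquad\|w_s-1\|_{L^2(P)}\le\frac{3B}{\sqrt d},\qquad\mathbb E\|\bar f\|_{L^2(U)}^2\le\frac{2B^2N}{d^2}.
$$

*Proof.* The cube has $Q_s$-mass at least $1/2$. Conditional on the cube, the signs $s_ix_i$ are independent with mean $a=\tanh(B/d)\ge3B/(4d)$. Write $d=2k+1$. The expected majority of $d$ independent signs with mean $t$ vanishes at $t=0$ and has derivative
$$
d\binom{2k}k4^{-k}(1-t^2)^k\ge d\cdot\frac1{\sqrt{2d}}\cdot\frac12\qquad\text{when }dt^2\le1.
$$
Integration over $[0,a]$ proves the first inequality.

The normalizer of $w_s$ is at least one. Thus $Pw_s^2\le\cosh(2B/d)^d\le e^{2B^2/d}\le1+7B^2/d$, which proves the second.

The normalizer does not depend on $s$. The posterior of $s$ is therefore a product measure with means $\mu_i=\tanh(BV_i/d)$, where $V=\sum_jX'_j$. Since $\mathbb EV_i^2\le N+N^2B^2/d^2\le2N$, we have $\mathbb E\mu_i^2\le2B^2N/d^2$.

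Expand majority as $\sum_Jc_J\prod_{i\in J}x_i$, where $c_\varnothing=0$ and $\sum_Jc_J^2=1$. Then $\bar f(x)=\sum_Jc_J\prod_{i\in J}\mu_ix_i$. This function has mean zero, and
$$
\|\bar f\|^2_{L^2(U)}=\sum_{J\ne\varnothing}c_J^2\prod_{i\in J}\mu_i^2.
$$
Bounding each product by one of its factors proves the third inequality. $\square$

**Proposition 3 (Regret forces bias).**

1. For every clipped learner with regret at most $\Delta$, some instance and some $f:\mathcal X\to[0,1]$ satisfy
$$
\mathbb E\widehat Qf-Qf\ge\frac c{\sqrt{N\Delta+\sqrt N}}.
$$
2. For every learner, some instance satisfies $\mathbb E\operatorname{TV}(Q,\widehat Q)\ge cN^{-1/4}$.

*Proof.* The odds map is $\gamma^{-2}$-Lipschitz on $[\gamma,1-\gamma]$, which contains the values of $h$ and $\eta$. Pinsker's inequality and $P\le2M$ give $P(\widehat w-w)^2\le\gamma^{-4}\Delta_{\log}(h)$. Since $P\bar f=0$ and $P\widehat w\ge1/\Gamma$, Cauchy–Schwarz and Lemma 2 yield
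$$
\mathbb E\widehat Qf_s=\mathbb E\frac{P[(\widehat w-1)\bar f]}{P\widehat w}\le\Gamma\left(\frac{\sqrt\Delta}{\gamma^2}+\frac{3B}{\sqrt d}\right)\frac{B\sqrt{2N}}d.
$$
Let $d$ be the least odd integer above $A(N\Delta+\sqrt N)$. For a large constant $A$, the right side is at most $B/(16\sqrt d)$. Hence some fixed $s$ has $Q_sf_s-\mathbb E[\widehat Qf_s\mid s]\ge B/(16\sqrt d)$. Taking $f=(1-f_s)/2$ proves part 1.

For part 2, let $d$ be the least odd integer above $A\sqrt N$. Draw $s'$ independently from the posterior of $s$. As before,
$$
\mathbb EQ_{s'}f_s=\mathbb EP[(w_{s'}-1)\bar f]\le\frac{3B}{\sqrt d}\cdot\frac{B\sqrt{2N}}d\le\frac B{16\sqrt d}.
$$
The pairs $(s,\widehat Q)$ and $(s',\widehat Q)$ have the same law. Therefore
$$
2\,\mathbb E\operatorname{TV}(Q_s,\widehat Q)\ge\mathbb E\operatorname{TV}(Q_s,Q_{s'})\ge\tfrac12\mathbb E(Q_s-Q_{s'})f_s\ge\frac B{32\sqrt d}.\qquad\square
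$$

## 4 Training the classifier by exchange

Choose a step size $\tau>0$ and draw $b_0\sim\mathcal N(0,\tau I_d)$. For $j=1,\dots,N$, form the law $Q_j=v_jP$ with
$$
v_j(x)\propto\exp\Bigl\{\langle b_{j-1},g(x)\rangle-\frac\tau2\,|g(x)-g(X'_j)|^2\Bigr\},\qquad Pv_j=1.\tag{3}
$$
Draw $\widetilde X_j\sim Q_j$ and update
$$
b_j=b_{j-1}+\tau\bigl(g(X'_j)-g(\widetilde X_j)\bigr).\tag{4}
$$
Each step exchanges a target covariate for a reweighted source covariate and stores their feature difference. Finally, set
$$
\widetilde w=\frac1N\sum_{j=1}^Nv_j,\qquad\widetilde Q=\widetilde wP,\qquad\widehat w=\min\{\Gamma,\max\{1/\Gamma,\widetilde w\}\}.
$$
The *exchange classifier* is $h=\widehat w/(1+\widehat w)$.

Without the quadratic term in (3), update (4) would be stochastic gradient ascent on the target log-likelihood. With that term, it has an exact invariant law.

### 4.1 The exchanged covariates are nearly an independent target sample

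The *reference run* uses the same updates but starts from $b_0\sim\mathcal N(\theta,\tau I_d)$. It appears only in the analysis.

**Lemma 4 (Exact exchange).** In the reference run, for every $j$,
$$
(\widetilde X_1,\dots,\widetilde X_j,b_j)\sim Q^{\otimes j}\otimes\mathcal N(\theta,\tau I_d).
$$
In the actual run,
$$
\operatorname{KL}\bigl(\operatorname{Law}(\widetilde X_1,\dots,\widetilde X_N)\,\|\,Q^{\otimes N}\bigr)\le\frac{|\theta|^2}{2\tau}.
$$

*Proof.* Let $b\sim\mathcal N(\theta,\tau I_d)$ and $X'\sim Q$ be independent, and put $Z=b+\tau g(X')$. Given $Z=z$, the density of $X'$ with respect to $P$ is proportional to
$$
\exp\Bigl\{\langle\theta,g(x)\rangle-\frac{|z-\tau g(x)-\theta|^2}{2\tau}\Bigr\}\ \propto\ \exp\Bigl\{-\frac{|z-\tau g(x)|^2}{2\tau}\Bigr\}.
$$
The unknown $\theta$ cancels. Substituting $z=b+\tau g(X')$ gives (3). Thus $\widetilde X$ is a fresh draw from the law of $X'$ given $Z$, and $(Z,\widetilde X)$ has the law of $(Z,X')$.

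The updated coefficient is $Z-\tau g(\widetilde X)$. Together with $\widetilde X$, it therefore has the law of $(b,X')$. Each step acts only on the current coefficient and a new independent covariate, so induction proves the first claim.

The two runs differ only in the law of $b_0$. The divergence between those initial laws is $|\theta|^2/(2\tau)$, and data processing proves the second claim. $\square$

The divergence does not grow with $N$ or $d$. We use it through the entropy inequality
$$
\mu H\le\operatorname{KL}(\mu\|\nu)+\log\nu e^H.\tag{5}
$$

**Proposition 5 (Accuracy on a fixed function).** For every $f:\mathcal X\to[0,1]$,
$$
\mathbb E(\widetilde Qf-Qf)^2\le\frac3N+\frac{|\theta|^2}{\tau N}.
$$

*Proof.* Write $\widetilde Qf-Qf=E_1+E_2$, where
$$
E_1=\frac1N\sum_j\bigl(Q_jf-f(\widetilde X_j)\bigr),\qquad E_2=\frac1N\sum_jf(\widetilde X_j)-Qf.
$$
The summands of $E_1$ are martingale differences with conditional variance at most $1/4$. Hence $\mathbb EE_1^2\le1/(4N)$.

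Under $Q^{\otimes N}$, Hoeffding's inequality gives $\mathbb P\{|E_2|>u\}\le2e^{-2Nu^2}$. The expectation of $e^{NE_2^2}$ under that law is therefore at most $1+\int_1^\infty2t^{-2}\,\mathrm dt=3$. By (5) and Lemma 4, the actual run satisfies $N\,\mathbb EE_2^2\le|\theta|^2/(2\tau)+\log3$. We conclude using $(E_1+E_2)^2\le2E_1^2+2E_2^2$. $\square$

### 4.2 The step size sets the regret

**Proposition 6 (Regret of the exchange classifier).** Let $L=N^{-1}\sum_j\operatorname{KL}(Q\|Q_j)$. Then
$$
\Delta_{\log}(h)\le\frac L2,\qquad\mathbb EL\le\frac{|\theta|^2}{2\tau N}+6\tau.
$$

*Proof.* Compare the joint laws of a balanced domain label and its covariate when the target is $Q$ and when it is $\widetilde Q$. Their divergence is $\operatorname{KL}(Q\|\widetilde Q)/2$, which is at most $L/2$ by convexity. By the chain rule, it bounds the regret of $\widetilde w/(1+\widetilde w)$. Clipping moves this classifier toward $\eta$ and can only lower its regret.

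Put $e_j=Q_jg-Qg$. The quadratic term in (3) takes values in $[-2\tau,0]$, so
$$
\operatorname{KL}(Q\|Q_j)+\operatorname{KL}(Q_j\|Q)=(Q_j-Q)\log\frac{v_j}w\le\langle b_{j-1}-\theta,e_j\rangle+2\tau.
$$
The norm of $b_0$ grows with $d$, so we treat it separately. Let $H_0=\log Qe^{\langle b_0,g-Qg\rangle}$. Jensen's inequality gives $\mathbb EH_0\le2\tau$, and (5) gives $\langle b_0,e_j\rangle\le\operatorname{KL}(Q_j\|Q)+H_0$. With $a_j=b_j-b_0-\theta$, we obtain
$$
\operatorname{KL}(Q\|Q_j)\le\langle a_{j-1},e_j\rangle+H_0+2\tau.\tag{6}
$$

The covariate $X'_j$ is independent of the past, and $g(\widetilde X_j)$ has conditional mean $Q_jg$. Squaring the update for $a_j$ therefore gives
$$
\mathbb E|a_j|^2\le\mathbb E|a_{j-1}|^2-2\tau\,\mathbb E\langle a_{j-1},e_j\rangle+4\tau^2.
$$
Since $a_0=-\theta$, summation yields $\sum_j\mathbb E\langle a_{j-1},e_j\rangle\le|\theta|^2/(2\tau)+2\tau N$. We substitute this in (6). $\square$

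**Lemma 7 (Clipping is rarely active).** If $\tau\le1/8$, then
$$
\mathbb E\operatorname{TV}(\widehat Q,\widetilde Q)\le\gamma^{-1}e^{-1/(16\tau)}.
$$

*Proof.* Fix $p\ge1$ and a vector $|z|\le2$. The likelihood ratio of the actual run to the reference run has $L^{1+\lambda}$ norm $\exp\{\lambda|\theta|^2/(2\tau)\}$ under the reference law. Under that law, every $b_j$ is $\mathcal N(\theta,\tau I_d)$. Hölder's inequality with $\lambda=2p\tau/B$ gives
$$
\log\mathbb Ee^{p\langle b_j,z\rangle}\le\frac{\lambda B^2}{2\tau}+2pB+2\Bigl(1+\frac1\lambda\Bigr)p^2\tau=4pB+2p^2\tau.
$$
From (3) and Jensen's inequality,
$$
v_j(x)\le e^{2\tau}e^{\langle b_{j-1},g(x)-Pg\rangle},\qquad\frac1{v_j(x)}\le e^{2\tau}\,Pe^{\langle b_{j-1},g-g(x)\rangle}.
$$
Consequently, for every $x$,
$$
\mathbb Ev_j(x)^{\pm p}\le\exp\{4pB+4p^2\tau\}.\tag{7}
$$
By convexity, the same bound holds for $\widetilde w$. Pointwise,
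$$
|\widehat w-\widetilde w|\le\Gamma(\widetilde w/\Gamma)^p+(\Gamma\widetilde w)^{-p}.
$$
Since $\log\Gamma\ge4B+1$, we get $\mathbb EP|\widehat w-\widetilde w|\le(\Gamma+1)e^{-p+4p^2\tau}$. Take $p=1/(8\tau)$ and note that $\Gamma+1=1/\gamma$. Normalizing $\widehat w$ at most doubles its $L^1(P)$ distance from $\widetilde w$, so $\operatorname{TV}(\widehat Q,\widetilde Q)\le P|\widehat w-\widetilde w|$. $\square$

## 5 Results

### 5.1 Coverage improves as the regret budget grows

**Result 8 (Regret–coverage frontier).** Let $n\ge N\ge N_0$ and
$$
\frac{2B}{\sqrt N}\le\Delta\le\frac1{2\log N}.
$$

1. For every clipped learner with regret at most $\Delta$, some instance, mechanism, and score satisfy
$$
\mathbb E\operatorname{cov}_n\le1-\alpha-\frac c{\sqrt{N\Delta}}.
$$
2. The exchange classifier with $\tau=\Delta/6$ has regret at most $\Delta$. For every instance, mechanism, and score, it satisfies
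$$
\mathbb E|\operatorname{cov}_n-(1-\alpha)|\le\frac C{\sqrt{N\Delta}}.
$$
3. No clipped learner has regret below $c/\sqrt N$.

*Proof.* In the stated range, $\sqrt N\le N\Delta/(2B)$. Proposition 3(1) and parts 1 and 3 of Lemma 1 give a deficit of at least $c/\sqrt{N\Delta}-C/\sqrt n$. Since $n\ge N$ and $\Delta\le1/(2\log N)$, the second term is at most half the first for large $N$. This proves part 1.

For part 2, Proposition 6 bounds the expected regret by
$$
\frac{3B^2}{2N\Delta}+\frac\Delta2\le\frac{7\Delta}8.
$$
Proposition 5 gives $\sigma^2\le3/N+6B^2/(N\Delta)$. Lemma 7 gives $\mathbb E\operatorname{TV}(\widehat Q,\widetilde Q)\le N^{-3/4}/\gamma$. We apply parts 1 and 2 of Lemma 1.

Part 3 follows from Proposition 3(2), inequality (1), and Jensen's inequality. $\square$

The lower bound concerns marginal undercoverage. The matching upper bound is two-sided and controls the realized coverage of the deployed sets.

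Inequality (1) and Result 8 meet at $\Delta\asymp N^{-1/2}$, where both give $N^{-1/4}$. Beyond that point the certificate $\sqrt\Delta$ worsens while the attainable coverage error improves.

### 5.2 Log-linear weights stop at the cube root

Call a learner *log-linear* if it returns $\widehat w(x)=e^{a+\langle b,g(x)\rangle}$ for some data-dependent $a$ and $b$. This includes unclipped logistic regression with any penalty or stopping rule. We impose no regret budget and pass to the large-calibration limit of Lemma 1.

**Result 9 (Exact rate for log-linear weights).** Let $N\ge N_0$. For every log-linear learner, some instance, mechanism, and score satisfy
$$
\mathbb E\operatorname{cov}_\infty\le1-\alpha-cN^{-1/3}.
$$
Some log-linear learner satisfies $\mathbb E|\operatorname{cov}_\infty-(1-\alpha)|\le CN^{-1/3}$ for every instance, mechanism, and score.

*Proof.* For the lower bound, use family (2) with $d$ the least odd integer above $N^{2/3}$. Let
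$$
\beta=\max_s\ \sup_{0\le f\le1}\bigl(\mathbb E[\widehat Qf\mid s]-Q_sf\bigr).
$$
Conditional on the cube, $\widehat Q$ is a product measure with means $t_i=\tanh(b_i/\sqrt d)$. The odds of the cube under $\widehat Q$ are $\prod_i(1-t_i^2)^{-1/2}\ge e^{|t|^2/2}$. Its mass is therefore at least $\frac12+\frac19\min\{|t|^2,1\}$. Its mass under $Q_s$ is at most $\frac12+B^2/(8d)$. Taking $f$ to be the indicator of the cube gives
$$
\nu:=\mathbb E\min\{|t|^2,1\}\le9\beta+\frac{9B^2}{8d}.\tag{8}
$$

When $|t|\le1$, the product measure has $\chi^2$ divergence $\prod_i(1+t_i^2)-1\le2|t|^2$ from $U$. Splitting on this event and using Lemma 2, we obtain
$$
\frac B{8\sqrt d}-2\beta\le\mathbb E\widehat Qf_s=\mathbb E\widehat Q\bar f\le\nu+\sqrt{2\nu}\,\frac{B\sqrt{2N}}d.
$$
Multiply by $\sqrt d$, put $z=\beta\sqrt d$, and use (8) and $N\le d^{3/2}$. Then
$$
B/8\le11z+2B\sqrt{9z+o(1)}+o(1),
$$
where the $o(1)$ terms depend only on $B$ and $d$. Hence $z\ge c$ and $\beta\ge cN^{-1/3}$. Lemma 1(3) completes the lower bound.

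For the upper bound, run (3)–(4) and return $\widehat w=e^{\langle\bar b,g\rangle}$ with $\bar b=N^{-1}\sum_jb_{j-1}$. Let $G=\prod_jv_j^{1/N}$ and $\zeta=PG$. The arithmetic–geometric mean inequality gives $G\le\widetilde w$, so $\zeta\le1$. Jensen's inequality gives $\log\zeta=\log Q(G/w)\ge-L$.

The densities $\widetilde w$ and $G/\zeta$ both dominate $G$. Their total variation distance is thus at most $1-\zeta\le L$. By (3), $G/\zeta\ge e^{-2\tau}\,\mathrm d\widehat Q/\mathrm dP$. It follows that $\operatorname{TV}(\widehat Q,\widetilde Q)\le L+2\tau$. For $1/N\le\tau\le1$, Lemma 1(2) and Propositions 5 and 6 now give
$$
\mathbb E|\operatorname{cov}_\infty-(1-\alpha)|\le C\bigl(\tau+(\tau N)^{-1/2}\bigr).
$$
We take $\tau=N^{-1/3}$. $\square$

The three training choices need different amounts of deployment data.

| Training choice | Worst-case coverage error | Target covariates for error $\varepsilon$ |
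|---|---|---|
| Clipped, rate-optimal regret | $\Theta(N^{-1/4})$ | $\Theta(\varepsilon^{-4})$ |
| Best log-linear weights, $n\to\infty$ | $\Theta(N^{-1/3})$ | $\Theta(\varepsilon^{-3})$ |
| Exchange classifier, $\tau=1/(12\log N)$ | $O(\sqrt{\log N/N})$ | $O(\varepsilon^{-2}\log(1/\varepsilon))$ |

## 6 Relation to prior work

**Conformal inference with estimated weights.** Lei and Candès (2021), Wang and Goel (2026), and Mittal and Gupta (2026) control coverage through the error of the fitted ratio. Wang and Goel treat general classes of bounded Rademacher complexity and use order $\varepsilon^{-4}$ target covariates. Proposition 3(2) shows that no bound passing through total variation can improve this order on our class. Result 8 improves it to $\varepsilon^{-2}\log(1/\varepsilon)$. Pournaderi (2026) derives limit laws for coverage under fixed parametric ratio models. Our bounds are finite-sample and uniform in the dimension and the source law.

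**Calibration that uses the scores.** Doubly robust calibration (Yang et al., 2024) and quantile-regression methods (Gibbs et al., 2025; Joshi et al., 2025) fit an additional function to the scores of a particular predictor. Our lower bounds do not apply to them. The exchange classifier is fitted once, without outcomes, and its guarantee applies to each fixed world model.

**Undersmoothing.** It is well known that an estimator tuned for prediction can be too biased for a downstream functional; see McGrath and Mukherjee (2022). The closest qualitative predecessor is Bickel and Ritov (2003). They show that a rate-optimal nonparametric estimator cannot also be efficient for the expectations of all bounded functions. Our lower bound uses the same bias–variance principle, for which Derumigny and Schmidt-Hieber (2023) give general inequalities. Our contributions are the matching frontier for coverage, its attainment under every source law, and the exact barrier for log-linear weights.

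**Auxiliary-variable sampling.** An auxiliary variable that absorbs changes in a conserved quantity is the demon of Creutz (1983). Conditioning on a randomly perturbed statistic appears in Barber and Janson (2022). A single step of (3) has the form of the randomly localized weights of Hore and Barber (2024); here the residual perturbation is carried to the next step. Update (4) is a form of contrastive divergence (Hinton, 2002). Liu, Sah and Sawhney (2022) use a Gaussian-preserving walk for discrepancy minimization. Babichev and Bach (2018) study averaging predictions, rather than coefficients, along a constant-step trajectory.

## 7 Discussion

Held-out log loss is a natural criterion for selecting a domain classifier. Any selection rule that achieves rate-optimal regret is itself a learner, so it inherits the $N^{-1/4}$ deficit. Raising the nominal level does not remove the two-sided error. On the same covariate instance, a score independent of $X$ already has nominal limiting coverage and would then be overcovered.

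Lemma 4 and Proposition 5 use no property of the base law. Suppose the action propensities are known and only the occupancy ratio is log-linear. The exchange can then run with state features and base law $d_b(\mathrm ds)\,\pi_t(\mathrm da\mid s)$, where $d_b$ is the collection occupancy and $\pi_t$ is the deployment policy. Proposition 5 holds unchanged.

## 8 Limitations

We assume a correctly specified logistic shift, independent covariates, and a shared one-step mechanism. The lower bounds are worst-case statements in which the dimension grows with $N$. They do not predict a conflict in the one-feature experiment of Mittal and Gupta. Source covariates are treated as plentiful, and the source sample size in Appendix A is not optimized.

We do not determine the frontier for regret budgets above order $1/\log N$. Every clipped learner has regret at most $\log(1/\gamma)$, so Proposition 3 and Lemma 1 give a limiting deficit of order $N^{-1/2}$. This leaves a factor $\sqrt{\log N}$ in the best error attainable with no regret constraint.

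## Disclosure

This paper was written by an AI system. It reports no experiments, and its proofs have not been machine-checked.

## A Replacing the source law by a sample

The lower bounds grant the learner the source law, so they also hold when it receives only source covariates. We show that Result 8(2) holds with $N^5$ such covariates, whatever the dimension.

At step $j$, replace $P$ in the normalization and the draw by the empirical law $P_j$ of a fresh block of $k=N^4$ source covariates. Condition on $(b_{j-1},X'_j)$, and let $v_j$ be the exactly normalized density (3). For every measurable $A$,
$$
\left|\mathbb E\frac{P_j(v_j\mathbf 1_A)}{P_jv_j}-Q_j(A)\right|\le\mathbb E|P_jv_j-1|\le\sqrt{\frac{Pv_j^2}k}.
$$
By (7), $\mathbb EPv_j^2\le C$ along the exact run. Stepwise maximal coupling therefore makes all draws of the two runs agree, except with probability $CN/\sqrt k$. By Chebyshev's inequality, the probability that $|P_jv_j-1|>1/N$ at some step reached without disagreement is at most $CN^3/k$. Both probabilities are $O(1/N)$.

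Outside these events, the two clipped weights agree pointwise within a factor $1+O(1/N)$. Log loss is bounded and Lipschitz on $[\gamma,1-\gamma]$, so the expected regret changes by $O(1/N)$. This fits within the unused budget $\Delta/8$ for large $N$. The expected total variation between the two surrogates is also $O(1/N)$, which Lemma 1(2) absorbs into the coverage bound.
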